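# Almost Optimal Federated Saddle Point Optimization with Single-Visit Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex-concave minimax problems in cross-device federated learning. Each round samples $S$ new clients, and each of them makes about $\tau$ stochastic gradient queries, replies, and never returns. Let $\kappa$ be the condition number, and let $\rho$ and $\rho_\sigma$ measure heterogeneity and gradient noise relative to the target accuracy. Existing guarantees need $\min\{\kappa,\rho^2\}$ rounds, however large $S$ and $\tau$ are. We prove that this barrier is real for FedProx-type methods, even with server-side acceleration, although it does not exist for minimization. We then break it. Up to subpolynomial factors, our algorithm needs
$$\kappa/\tau+\rho+\rho^2/S+\rho_\sigma^2/\tau$$
rounds. Every term is necessary when fewer than about $\kappa$ rounds are used, so this determines the trade-off among rounds, cohort size and local steps. The main idea is to let each new client rebuild a control variate at a randomly chosen past server iterate. This makes the bias of its noisy local computation enter only at second order.

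**Table 1.** Rounds to reach $\mathbb E\|z'-z^*\|^2\le\epsilon$, omitting logarithms. (†) needs heterogeneity bounded at every point. (\*) needs exact gradients from all $n$ clients in every round. (‡) allows exact local solves.

| Federated algorithm | Communication complexity |
|---|---|
| Minibatch Mirror-prox (†) (Juditsky et al., 2011) | $\kappa+\frac{\rho^2}{S}+\frac{\rho_\sigma^2}{S\tau}$ |
| SCAFFOLD-Catalyst-S (†, \*) (Hou et al., 2021) | $\min\{\kappa,\ \frac{\kappa^2}{\tau}+\frac{\rho_\sigma^2}{n\tau}+\frac{\kappa\rho_\sigma}{\sqrt\tau}+\kappa\rho\}$ |
| Stochastic proximal point (‡) (Sadiev et al., 2024) | $\rho^2$ |
| Lower bound for proximal methods (‡) (Theorem 1) | $\min\{\kappa,\rho^2\}$ |
| **Mixture-Catalyst-S (Theorem 2)** | $\chi\cdot\big(\frac\kappa\tau+\rho+\frac{\rho^2}{S}+\frac{\rho_\sigma^2}{\tau}\big)$ |
| General lower bound (Theorem 3) | $\min\{\kappa,\ \frac\kappa\tau+\rho+\frac{\rho^2}{S}+\frac{\rho_\sigma^2}{\tau}\}$ |

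**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mu,\ \beta,\ \kappa$ | Strong convex-concavity, smoothness, $\beta/\mu$ |
| $\zeta,\ \sigma$ | Heterogeneity at the solution, gradient noise |
| $\rho,\ \rho_\sigma$ | $\zeta/(\mu\sqrt\epsilon)$ and $\sigma/(\mu\sqrt\epsilon)$ |
| $R,\ S,\ \tau$ | Rounds, clients per round, local query budget |
| $\Delta$ | Bound on the norm of the solution |
| $\chi$ | Overhead, of order $\min\{S,\rho\}^{o(1)}$ |

## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model on data that stays on the clients, and its scarce resource is communication. In cross-device applications the population is so large that a client may take part only once (Kairouz et al., 2021). Such a client carries nothing between rounds, and it has time for only a limited number of stochastic gradient steps.

In this setting we study
$$\min_x\max_y\ \big\{f(x,y):=\mathbb E_{i\sim P}\,f_i(x,y)\big\},\tag{1}$$
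where $P$ is the distribution of clients and each $f_i$ is strongly convex-concave. Robust learning and primal-dual forms of supervised learning are standard examples.

Hou et al. (2021) asked how much similarity between clients lets local steps improve on Minibatch Mirror-prox, which needs about $\kappa$ rounds. Their bound contains the term $\kappa\rho$, so it gives an improvement only when $\rho<1$. At that accuracy, the solution of a single client's problem is already good enough. For $\rho>1$, the best guarantee we know of without client state is $\min\{\kappa,\rho^2\}$.

Two routes lead from $\rho^2$ to $\rho$ in neighboring settings. For minimization, one smooths the clients and applies momentum at the server. We prove that this fails for minimax problems. With persistent clients, one runs a primal-dual method in which every client refines a dual variable over the whole run. Such a client makes $R\tau$ queries in total, while a single-visit client has only $\tau$.

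We show that $\tau$ queries are nevertheless almost enough.

### 1.1 Our Contributions

- We give an algorithm, Mixture-Catalyst-S, that is almost optimal in rounds, cohort size and local stochastic gradient queries simultaneously (Theorems 2 and 3). It needs no exact gradients, no exact local solves, no full participation and no client state.
- Its rate is quadratically better than the $\rho^2$ baseline. For example, if $\sigma=\zeta$ and $\kappa\le\rho^2$, then $\rho^{1+o(1)}$ rounds, clients per round and queries per client suffice. Nonsmooth problems are included.
- We separate federated minimax optimization from federated minimization (Theorem 1). With one proximal step per client, server-side acceleration attains the optimal rate for minimization, but cannot beat $\min\{\kappa,\rho^2\}$ for minimax problems.

## 2 Related Work

Local gradient and extragradient methods for (1) were analyzed by Hou et al. (2021), Deng and Mahdavi (2021) and Beznosikov et al. (2022). Wang and Kale (2026) sharpened the client drift terms. Novoselov et al. (2026) determined the complexity for identical clients up to logarithms, and we use their lower bound. Beznosikov et al. (2021) assume similar second derivatives, which we do not.

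For persistent clients, primal-dual splitting (Spingarn, 1983; Chambolle and Pock, 2011) gives the linear dependence on $\rho$. Lan et al. (2020) combine it with stochastic local steps for minimization. ProxSkip-VIP (Zhang et al., 2024) also keeps state on the clients. For freshly sampled convex functions, Woodworth et al. (2018) obtain the optimal parallel rate from a proximal oracle. For freshly sampled monotone operators, Sadiev et al. (2024) obtain $\tilde O(\rho^2)$ proximal steps.

Our algorithm borrows three ideas:

- Catalyst (Lin et al., 2015), as used for saddle points by Balamurugan and Bach (2016) and Hou et al. (2021).
- The extragradient correction of an inexact proximal step, with its averaged certificates (Solodov and Svaiter, 1999; Monteiro and Svaiter, 2010).
- Recursive regularization for making residuals small (Allen-Zhu, 2018; Chen and Luo, 2024).

The new ingredient is the randomized control variate of Section 5. It lets these steps be nested while each client repeats very little of the past computation.

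## 3 Preliminaries

Write $z=(x,y)\in\mathbb R^d$ and $G_i=(\partial_x f_i,\ \partial_y(-f_i))$. Our upper bound uses only the following properties, so it also covers monotone games. All maps are assumed measurable in $i$.

**Definition 1.** Each $G_i$ is maximal monotone with nonempty values, and for all $g\in G_i(z)$ and $g'\in G_i(z')$,
$$\langle g-g',z-z'\rangle\ge\mu\|z-z'\|^2,\qquad \|g-g'\|\le\beta\|z-z'\|+\sigma,$$
where $\beta\ge\mu>0$. A query at $z$ returns a fresh sample $\hat G_i(z)$ with mean in $G_i(z)$ and variance at most $\sigma^2$.

Smooth strongly convex-concave functions satisfy this definition. The additive $\sigma$ also permits a nonsmooth Lipschitz part.

**Definition 2.** The problem is *$\zeta$-heterogeneous at the solution* $z^*$ if there are $g_i^*\in G_i(z^*)$ with $\mathbb E_i g_i^*=0$ and $\mathbb E_i\|g_i^*\|^2\le\zeta^2$. It is *uniformly* $\zeta$-heterogeneous if $\|G_i(z)-G_j(z)\|\le\zeta$ for all $i,j,z$.

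Hou et al. assume the uniform condition. We assume only the first, together with $\|z^*\|\le\Delta$.

**Definition 3.** In each round of a *single-visit algorithm*, the server sends messages to $S$ clients drawn independently from $P$. Each client queries its own oracle, replies, and is never used again.

For a finite population, a client that happens to be drawn again is treated as new.

**Definition 4.** An algorithm is *zero-respecting* if its queries and output are nonzero only in coordinates that were nonzero in an oracle answer already available to the party choosing them.

## 4 Baselines

### 4.1 Minibatch Mirror-prox

The clients spend their whole budget at one point and the server takes extragradient steps. For smooth, uniformly heterogeneous problems this gives the first row of Table 1. Its last two terms are statistical and cannot be avoided. Local steps can therefore help only when fewer than about $\kappa$ rounds are available.

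### 4.2 Proximal Methods

In a *proximal method*, the server chooses a point $q$ and a stepsize $\eta>0$ for each client before that client is drawn. The client returns the exact solution of
$$G_i(z)+(z-q)/\eta=0.$$
The server may use all past replies. This class contains FedProx (Li et al., 2020) with server momentum, extrapolation, anchoring or Catalyst.

For minimization, this class is enough. Woodworth et al. (2018, Section 4.2) run accelerated SGD on the clients' Moreau envelopes. In our notation, smoothing at scale $1/(\mu\rho^2)$ leaves a condition number of $\rho^2$, and acceleration takes its square root. For minimax problems the square root is lost.

**Theorem 1.** *For all $R,S\ge1$ and $\mu,\zeta>0$, there is a smooth, $\mu$-strongly convex-concave, uniformly $\zeta$-heterogeneous problem with $\kappa=O(R\log 2R)$ on which every zero-respecting proximal method has, after $R$ rounds,*
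$$\mathbb E\|z'-z^*\|^2=\Omega\Big(\frac{\zeta^2}{\mu^2R\log 2R}\Big).$$

Up to logarithms, the stochastic proximal point method attains this rate with one client per round. In the worst case, neither a larger cohort nor a better server helps such methods. The proof is in Appendix A.

## 5 Mixture-Catalyst-S

Fix a center $c$, and let $A_i(u)=G_i(u)-\mu(u-c)$. This operator is maximal monotone. For a server point $z$ and a control variate $v$, let $Y_\eta(z,v)$ be the unique $\lambda$ with
$$\lambda\in A_i\big(z-\eta(\lambda-v)\big).$$
Equivalently, $u=z-\eta(\lambda-v)$ solves the drift-corrected local problem $0\in A_i(u)-v+(u-z)/\eta$.

A *field* is a square-integrable vector-valued function of a client and its private randomness. We write $\mathsf M\lambda$ for the mean of a field and $\|\lambda\|$ for its $L^2$ norm. For a vector $a$ and a field $v$, the ideal primal-dual Catalyst step $T_{\theta,\eta}(a,v)=(z,\lambda)$ is defined by
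$$\lambda=Y_\eta(z,v),\qquad \mathsf M\lambda=\theta(a-z).\tag{2}$$
It is nonexpansive in the norm $\|(z,\lambda)\|_{\theta,\eta}^2=\frac\theta\eta\|z\|^2+\|\lambda\|^2$ (Lemma 2).

The server cannot store a field, so it stores a list of *instructions*. Each instruction is one local solve, whose control variate is a convex combination of zero and the outputs of earlier instructions. A new client obtains its own value of the field by executing the list once. The output of (2) needs only one more instruction than its input, however much work went into finding $z$. We can therefore compute a large step by many smaller ones and then erase their instructions.

The difficulty is noise. A local solve has error of order $\sigma/\sqrt\tau$, and this error is biased, so averaging over clients does not remove it. Treating it as a perturbation of (2) leaves a squared error of $\sigma^2/(\mu^2\tau)$, which is $R$ times our target.

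We handle this by storing a *distribution* over server points in each instruction. The server runs a no-regret method against the clients' actual, biased reports. Future clients then solve at a uniformly random point of that run. The server's update and the new field come from the same local computations, so the bias cancels to first order.

The algorithm follows. The integers $b,N,\Lambda$ and the parameters $B,D_0$ are set in Appendix B, and $c_0$ is a small absolute constant. In a loop of length $2n$, a *tail average* is an average over the indices $n,\dots,2n-1$.

> **Algorithm 1: Local$(\eta,z,v)$**, run by client $i$
>
> 1. Set $\gamma=\eta/(8\tau)$, $n=8\tau\Lambda$ and $u_0=z$. Let $h(u)=\hat A_i(u)-v+(u-z)/\eta$, where $\hat A_i(u)=\hat G_i(u)-\mu(u-c)$ uses a fresh query.
> 2. For $k=0,\dots,2n-1$, set $\tilde u_k=u_k-\gamma h(u_k)$ and $u_{k+1}=u_k-\gamma h(\tilde u_k)$.
> 3. Let $\bar u$ be the tail average of $\tilde u_k$, and $\lambda$ the tail average of the samples $\hat A_i(\tilde u_k)$.
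> 4. Return the *report* $\lambda$ and the *new control variate* $v^+=v+(z-\bar u)/\eta$.

> **Algorithm 2: Mix$(\theta,\eta,(a,v))$**
>
> 1. Set $\gamma=c_0\eta$, $n=\lceil\Lambda/(\gamma\theta)\rceil$ and $z_0=a$.
> 2. For $j=0,\dots,2n-1$, *poll* $N$ new clients. Each rebuilds $v$ and runs Local$(\eta,z_j,v)$. Let $\hat g_j$ be their average report, and set $z_{j+1}=z_j-\gamma(\hat g_j+\theta(z_j-a))$.
> 3. Define the field $v^+$ by one new instruction: "draw $J$ uniformly from $\{n,\dots,2n-1\}$ and take the new control variate of Local$(\eta,z_J,v)$."
> 4. Return $v^+$ and the tail average $\bar g$ of $\hat g_j$.

> **Algorithm 3: Step$(\theta,\eta,D,(a,v))$**, where $D=2^\ell$
>
> 1. Set $a_0=a$, $\theta_k=2^k\theta$, $D_k=D/2^k$ and $b_k=\min\{b,D_k\}$.
> 2. For each stage $k=0,\dots,\ell-1$:
>    - Set $w=p_k:=(a_k,v)$.
>    - Repeat $b_k\Lambda$ times: $w\leftarrow\text{Step}\big(b_k\theta_k,\ b_k\eta,\ D_k/b_k,\ \frac1{b_k}p_k+(1-\frac1{b_k})w\big)$.
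>    - Let $\hat z_k$ be the vector part of $w$, and set $a_{k+1}=(a_k+\hat z_k)/2$.
>    - Erase the instructions created in this stage.
> 3. Compute $(v^+,\bar g)=\text{Mix}(\theta_\ell,\eta,p_\ell)$, where $p_\ell=(a_\ell,v)$.
> 4. Return $(a-\bar g/\theta,\ v^+)$.

> **Algorithm 4: Mixture-Catalyst-S**
>
> Start from $c=0$. For $\lceil\log_2(2+2\Delta^2/\epsilon)\rceil$ meta-iterations, replace $c$ by the vector part of Step$\big(\mu,\ \frac1{\mu BD_0},\ D_0,\ (c,0)\big)$ and erase all instructions.

**Theorem 2.** *Assume Definition 1 and $\zeta$-heterogeneity at the solution. Let $S,\tau\ge1$ be integers, let $m=16+\min\{S,\rho\}$, and let $\chi=\exp(C\sqrt{\log m\,\log\log m})$ for a sufficiently large absolute constant $C$. Mixture-Catalyst-S is a single-visit algorithm whose output has $\mathbb E\|z'-z^*\|^2\le\epsilon$ after at most*
$$\chi\left(1+\frac{\beta}{\mu\tau}+\frac{\zeta}{\mu\sqrt\epsilon}+\frac{\zeta^2}{S\mu^2\epsilon}+\frac{\sigma^2}{\tau\mu^2\epsilon}\right)\log\Big(2+\frac{\Delta^2}{\epsilon}\Big)$$
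*rounds. Each client makes at most $\chi\tau$ queries, downloads at most $\chi$ vectors and uploads one.*

**Proof Sketch.** Let $p^+$ be the output of Step on input $p$. We show that for every comparison input $p'$,
$$\mathbb E\|p^+-Tp'\|^2\le\|p-p'\|^2+\text{error}.$$
There is no cross term between the distance and the error. Errors therefore add up like variances, even though the local solves are biased. The inequality follows from the regret bound of Mix, provided that $a-\bar g/\theta$ is close to the points Mix visited. The stages of Step ensure this by doubling the regularization until Mix can finish the job directly. Each level of recursion divides $D$ by at least $b$, until it reaches 1, and loses a polylogarithmic factor. Balancing the number of levels against the length of the instruction list gives $\chi$. The full proof is in Appendix B.

Compared with SCAFFOLD-Catalyst-S, the heterogeneity term falls from $\kappa\rho$ to $\rho$, and the local optimization term falls from $\kappa^2/\tau$ to $\kappa/\tau$. The next result, which assembles known types of lower bounds, shows that little more is possible.

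**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following holds. Suppose $\epsilon\le c_1\Delta^2$ and $R\log(2S)\le c_1\kappa$. If a zero-respecting single-visit algorithm with $R$ rounds and $\tau$ queries per client attains $\mathbb E\|z'-z^*\|^2\le\epsilon$ on every problem covered by Theorem 2, then*
$$R=\Omega\big(\kappa/\tau+\rho+\rho^2/S+\rho_\sigma^2/\tau\big).$$

**Remark 1.** Only the proof of the term $\rho^2/S$ uses the fact that clients are sampled. The other three terms also constrain persistent clients with unlimited memory. Thus, up to $\chi$ and logarithms, the only price of seeing each client once is the statistical error of sampling $SR$ clients.

## 6 Conclusion

We determined, up to subpolynomial factors, how much communication local stochastic steps can save in cross-device minimax optimization. The accelerated dependence on heterogeneity is attainable, although the method that attains it for minimization provably fails. Our results are theoretical, and we have not optimized constants. It remains open whether $\chi$ can be removed, and whether a constant number of local solves per client suffices.

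## A Proximal Methods

We prove Theorem 1. Notation in this appendix is local. The instance is a saddle form of the chain of Nemirovski (1994), with an extra variable $s$. A short proximal step reveals few links of the chain. A long step lets heterogeneity push $s$ into a region where the chain is hidden.

**The instance.** Take an even $m=O(R\log2R)$ with $m\ge2R(3+\log_4m)$, and put $K=4m$. The minimizing variables are $x\in\mathbb R^m$ and $s\in\mathbb R^{SR}$. The maximizing variable is $y\in\mathbb R^m$. Set $x_0=y_0=1$ and $y_{m+1}=0$. On the set $1\ge y_1\ge\dots\ge y_m\ge0$, define
$$h(x,s,y)=K\sum_{j=0}^m\pi_j\phi_j-\sum_{j=1}^md_jy_j,\qquad \pi_j=y_j-y_{j+1},\quad \phi_j=\max\{1-x_j,\|s\|\},$$
with constants $d_j\in[1,2]$ chosen below.

This function is convex-concave. Its saddle subdifferential $\partial h$, including the constraint, is maximal monotone (Rockafellar, 1970). Let $h_t$ be its Moreau envelope with parameter $t=1/(4K)$. Then $h_t$ is convex-concave on the whole space, and its gradient mapping is the $4K$-Lipschitz map sending $z$ to the unique $g\in\partial h(z-tg)$ (Attouch et al., 1986). The clients are
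$$f_i=h_t+\tfrac12\big(\|x\|^2+\|s\|^2-\|y\|^2\big)+\langle\xi_i,s\rangle,$$
where $\xi_i$ is uniform on the $2SR$ vectors $\pm9Ke_k$. Thus $\mu=1$, $\kappa\le4K+1$, and the uniform heterogeneity is $18K$.

**The solution.** Let $a=1/(1+t)$, and set
$$\bar x_j=1-\frac j{2m},\qquad \bar y_j=\frac aK\sum_{k\ge j}\bar x_k\le\frac14,\qquad d_j=2-a\bar y_j.$$
At $\bar w=(\bar x,0,\bar y)$ we have $\partial_{x_j}h=-K\pi_j=-a\bar x_j$, $0\in\partial_sh$, and $\partial_{y_j}h=2-d_j=a\bar y_j$. Hence $-a\bar w\in\partial h(\bar w)$, which gives $z^*=a\bar w$. Every $x$-coordinate of $z^*$ is at least $1/4$.

**One reply.** Suppose the $x$- and $y$-coordinates of the query $q$ vanish beyond index $J$. Put
$$\alpha_0=1+\frac1\eta,\qquad \alpha=\frac{\alpha_0}{1+t\alpha_0},\qquad r=\frac{q/\eta-(0,\xi_i,0)}{1+t\alpha_0}.$$
The reply is $w+t(r-\alpha w)$, where $w=(x,s,y)$ solves $r-\alpha w\in\partial h(w)$. So it suffices to bound the support of $w$.

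For $j>J$, the coordinate $x_j$ minimizes $K\pi_j\phi_j+\alpha x_j^2/2$. Hence $0\le x_j\le K\pi_j/\alpha$, and $x_j=0$ if $\|s\|\ge1$. It follows that $\phi_j-\phi_{j-1}\le x_{j-1}$ for $j\ge J+2$.

Fix $k\ge J+2$. Scaling down $y_k,\dots,y_m$ preserves feasibility, so optimality of $y$ gives
$$0\le\sum_{j\ge k}y_j\big[K(\phi_j-\phi_{j-1})-d_j-\alpha y_j\big]\le y_k\Big[K\sum_{j\ge k-1}x_j-1-\alpha y_k\Big].$$
Therefore $y_k>0$ implies
$$1+\alpha y_k\le K\sum_{j\ge k-1}x_j\le\frac{K^2}\alpha y_{k-1}.\tag{3}$$

*Case $\alpha\ge2K$.* By (3), $y_k>0$ forces both $y_k\le y_{k-1}/4$ and $y_{k-1}\ge2/K$. So $y_k=x_k=0$ for $k>J+2+\log_4K$.

*Case $\alpha<2K$.* Here $t\alpha_0<1$. Since $h$ is $K$-Lipschitz in $s$,
$$\alpha\|s\|\ge\tfrac12\|q_s/\eta-\xi_i\|-K.$$
The vectors $\xi_i$ are more than $12K$ apart, so all but at most one satisfy $\|q_s/\eta-\xi_i\|\ge6K$. For those clients $\|s\|\ge1$. Then $x_j=0$ for $j>J$, and (3) gives $y_k=0$ for $k\ge J+2$.

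**Conclusion.** By a union bound, with probability at least $1/2$ none of the $SR$ clients is the exceptional one. Each round then reveals at most $3+\log_4m$ new indices, so the output has $x_j=0$ for all $j>m/2$. The expected squared error is at least $m/64$. Finally, replace $f_i(z)$ by $\mu\omega^2f_i(z/\omega)$ with $\omega=\zeta/(18\mu K)$. The heterogeneity becomes $\zeta$, and the error becomes at least $\omega^2m/64=\Omega(\zeta^2/(\mu^2m))$. ∎

## B Mixture-Catalyst-S

Below, $C$ denotes absolute constants that may change from line to line.

**Parameters.** Let $D_0$ be the smallest power of two that is at least $\max\{2,\min\{S,\rho\}\}$, and let $L=1+\log_2D_0$. For a sufficiently large absolute constant $C_1$, set
$$b=2^{\lceil\sqrt{L\log_2L}\rceil},\quad H=\lceil\log_bD_0\rceil,\quad \Gamma_h=(C_1L^2)^{h+1},\quad N=\lceil16\Gamma_HD_0\rceil,\quad \Lambda=\lceil\ln N\rceil,$$
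$$B=\max\Big\{D_0,\ \frac{16\rho^2}{D_0},\ \frac{8\Gamma_H\rho_\sigma^2}{\tau},\ \frac\kappa\tau\Big\}.$$
Every call of Step satisfies
$$D\le D_0,\qquad\theta\eta D^2\le1,\qquad\beta\eta D\le\tau.\tag{4}$$
Indeed, (4) holds for the outermost call, and none of these three quantities increases in a recursive call.

**Probability conventions.** The schedule of calls is deterministic. Assign to each call of Mix its own *tape*, consisting of an index $J$ and the oracle noise for one run of Local. Fields are functions of the client and of these independent tapes. Their means, norms and inner products average over these variables only. Each polled client is an independent draw of them.

The fields built by the algorithm also depend on the server's history, and $\mathbb E$ averages over that history. Statements about a call are conditional on the history before it. A pair $p'=(a',v')$ is *available* for a call if it is determined by that history and $v'$ depends only on the client and on earlier tapes. If $p'$ is available, then so is $T_{\theta,\eta}p'$.

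For $p=(a,v)$, define its size and noise level by
$$s_{\theta,\eta}(p)^2=\|v\|^2+\|p-T_{\theta,\eta}p\|_{\theta,\eta}^2,\qquad V_{\theta,\eta}(p)=\frac{\sigma^2}\tau+\frac{s_{\theta,\eta}(p)^2}N.$$
By Lemma 2, $s_{\theta,\eta}$ is $\sqrt2$-Lipschitz in $\|\cdot\|_{\theta,\eta}$.

### B.1 The Recursive Step

**Lemma 1.** *Let $p^+$ be the output of Step$(\theta,\eta,D,p)$, where (4) holds and $D\le b^h$ with $0\le h\le H$. For every available $p'$,*
$$\mathbb E\|p^+-T_{\theta,\eta}p'\|_{\theta,\eta}^2\le\|p-p'\|_{\theta,\eta}^2+\Gamma_hD\,V_{\theta,\eta}(p).$$

*Proof.* We use induction on $h$. If $h=0$, there are no stages and we put $\Gamma=1$. Otherwise every recursive call has $D_k/b_k\le b^{h-1}$, and we put $\Gamma=\Gamma_{h-1}$. For $0\le k\le\ell$, write
$$w_k^\circ=(z_k^\circ,\lambda_k^\circ)=T_{\theta_k,\eta}p_k,\qquad V_k=\mathbb E\,V_{\theta_k,\eta}(p_k),$$
and for $k<\ell$ let $\delta_k=\|\hat z_k-z_k^\circ\|$.

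*Accuracy of a stage.* The recursive calls of stage $k$ use the norm $\|\cdot\|_{b_k\theta_k,b_k\eta}=\|\cdot\|_{\theta_k,\eta}$. Let $w^j$ be the iterate after $j$ calls, let $q^j$ be the next input, and let $d_j^2=\mathbb E\|w^j-w_k^\circ\|_{\theta_k,\eta}^2$.

The pair $q^\circ=\frac1{b_k}p_k+(1-\frac1{b_k})w_k^\circ$ is available for each of these calls, and $T_{b_k\theta_k,b_k\eta}q^\circ=w_k^\circ$ by Lemma 2(ii). Its squared size is at most
$$(\|v\|+\|v-\lambda_k^\circ\|)^2+\|p_k-w_k^\circ\|_{\theta_k,\eta}^2\le3s_{\theta_k,\eta}(p_k)^2.$$
Also $q^j-q^\circ=(1-\frac1{b_k})(w^j-w_k^\circ)$. So the expected noise level of $q^j$ is at most $6V_k+4d_j^2/N$. The induction hypothesis gives
$$d_{j+1}^2\le\Big(1-\frac1{b_k}\Big)^2d_j^2+\frac{\Gamma D_k}{b_k}\Big(6V_k+\frac{4d_j^2}N\Big)\le\Big(1-\frac1{b_k}\Big)d_j^2+\frac{6\Gamma D_kV_k}{b_k},$$
where we used $b_k\ge2$ and $N\ge8\Gamma D$. Since $d_0^2\le NV_k$ and $e^{-\Lambda}\le1/N$, after $b_k\Lambda$ calls we have
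$$\frac{\theta_k}\eta\,\mathbb E\delta_k^2\le7\Gamma D_kV_k.\tag{5}$$

*Passing to the next stage.* Let $\hat p=((a_k+z_k^\circ)/2,\ v)$. Lemma 2(ii) gives $T_{\theta_{k+1},\eta}\hat p=w_k^\circ$, and hence $s_{\theta_{k+1},\eta}(\hat p)\le s_{\theta_k,\eta}(p_k)$. The pairs $\hat p$ and $p_{k+1}$ differ only in their vector parts, by $\delta_k/2$. Nonexpansiveness of $T$ and $I-T$, together with (2), now yields
$$\|z_{k+1}^\circ-z_k^\circ\|\le\delta_k/2,\qquad\|\mathsf M\lambda_{k+1}^\circ-\mathsf M\lambda_k^\circ\|\le\theta_k\delta_k.\tag{6}$$
Moreover, $s_{\theta_{k+1},\eta}(p_{k+1})\le s_{\theta_k,\eta}(p_k)+\sqrt{\theta_k/\eta}\,\delta_k$. By Minkowski's inequality and (5),
$$\sqrt{V_{k+1}}\le\big(1+\sqrt{7\Gamma D_k/N}\big)\sqrt{V_k}\le(1+2^{-k/2})\sqrt{V_k}.$$
Thus $V_k\le CV_0$ for every $k$.

*The residual.* Write $p^+=(a^+,v^+)$. Let $\bar w=(\bar z,\bar\lambda)$ be given by Lemma 4 for the final call of Mix, and let $e=\bar w-p^+$. Since $a^+=a-\bar g/\theta$ and $z_0^\circ=a-\mathsf M\lambda_0^\circ/\theta$, (6) gives
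$$\|\bar z-a^+\|\le\|\bar z-z_\ell^\circ\|+\frac{\|\bar g-\mathsf M\lambda_\ell^\circ\|}\theta+\sum_{k<\ell}\Big(2^k+\frac12\Big)\delta_k.$$
Multiply by $\sqrt{\theta/\eta}$. By Lemma 4(i) and (5), each of the $\ell+2$ terms then has second moment at most $C\Gamma DV_0$. Lemma 4(i) also bounds the field part of $e$, so
$$\mathbb E\|e\|_{\theta,\eta}^2\le CL^2\Gamma DV_0.\tag{7}$$

*Cancelling the first-order error.* Let $(z',\lambda')=T_{\theta,\eta}p'$, $X=p-p'$ and $U=p^+-(z',\lambda')$. By (2),
$$\bar g-\mathsf M\lambda'=\theta\big[(a-a')-(a^+-z')\big].$$
After division by $\eta$, Lemma 4(ii) therefore reads
$$\mathbb E\langle X-U,\ U+e\rangle_{\theta,\eta}\ge-CV_0.$$
In any Hilbert space,
$$2\langle X-U,U+e\rangle=\|X\|^2-\|U\|^2+\|e\|^2-\|X-U-e\|^2.$$
With (7), this gives $\mathbb E\|U\|_{\theta,\eta}^2\le\|X\|_{\theta,\eta}^2+CL^2\Gamma DV_0$. The constant $C$ does not depend on $C_1$, so taking $C_1\ge C$ completes the induction. ∎

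### B.2 Proof of Theorem 2

*Accuracy.* Consider a meta-iteration with center $c$. Let $r=\|c-z^*\|$, $\eta=1/(\mu BD_0)$ and $\lambda_i^*=g_i^*-\mu(z^*-c)$. Then
$$T_{\mu,\eta}(c,\lambda^*)=(z^*,\lambda^*),\qquad\|\lambda^*\|^2\le\zeta^2+\mu^2r^2.$$
Nonexpansiveness of $I-T$ gives $s_{\mu,\eta}(c,0)\le\sqrt{\mu/\eta}\,r+\|\lambda^*\|$. Apply Lemma 1 with $p'=(c,\lambda^*)$ and multiply by $\eta/\mu$. Since $\Gamma_HD_0/N\le1/16$, the next center satisfies
$$\mathbb E\|c^+-z^*\|^2\le\frac98\cdot\frac{\zeta^2+\mu^2r^2}{\mu^2BD_0}+\frac{r^2}8+\frac{\Gamma_H\sigma^2}{\mu^2B\tau}\le\frac{r^2}2+\frac\epsilon4.$$
The last step uses $BD_0\ge4$ and the definition of $B$. Unrolling over the meta-iterations gives error at most $\epsilon$.

*Rounds.* We claim that a call of Step with $D\le b^h$ makes at most $(CL\Lambda)^{h+1}W$ polls, where $W=1/(\theta\eta D)$. Its final Mix makes at most $C\Lambda W$ polls. Each of its fewer than $L$ stages makes $b_k\Lambda$ recursive calls with parameter $W/b_k$. The claim follows by induction.

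The outermost call has $W=B$. A poll takes $\lceil N/S\rceil\le C\Gamma_H$ rounds, because $D_0\le2S$. Finally,
$$B\le C\Gamma_H\big(1+\rho+\rho^2/S+\rho_\sigma^2/\tau+\kappa/\tau\big).$$

*Work per client.* A completed call of Step leaves exactly one new instruction. At most $H$ stages are in progress at once, and each holds at most $b\Lambda$ instructions. A polled client therefore runs Local at most $Hb\Lambda+1$ times, with $32\tau\Lambda$ queries each. The server can draw the indices $J$ on the client's behalf, so it sends only $c$ and one point per run.

Since $\Lambda=O(L)$ and $H\log L=O(\sqrt{L\log L})$, all these overhead factors are $\exp(O(\sqrt{L\log L}))$. ∎

## C Lower Bounds

We prove Theorem 3 one term at a time.

*The terms $\kappa/\tau$ and $\rho_\sigma^2/\tau$.* Take identical clients. Novoselov et al. (2026, Theorem 4.3, with bounded variance) prove the following for Lipschitz strongly monotone operators with $\kappa\ge2$. If $R\log(2S)\le c\kappa$ for a small absolute constant $c$, every randomized algorithm has worst-case squared error
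$$\Omega\Big(\max\Big\{\Delta^2e^{-CR\tau/\kappa},\ \min\Big\{\Delta^2,\frac{\sigma^2}{\mu^2\tau R}\Big\}\Big\}\Big).$$

*The term $\rho^2/S$.* Take $G_i(z)=\mu(z-\xi_i)$ on $\mathbb R$, with $\xi_i\sim\mathcal N(z^*,\zeta^2/\mu^2)$. Estimating a bounded Gaussian mean from $SR$ samples has risk $\Omega(\min\{\Delta^2,\zeta^2/(\mu^2SR)\})$.

*The term $\rho$.* We split a bilinear chain between two equally likely clients, following Arjevani and Shamir (2015). For $x,y\in\mathbb R^R$ and a constant $x_0=\alpha>0$, let
$$f_1=\tfrac\mu2(\|x\|^2-\|y\|^2)+4\mu R\sum_jy_jx_{j-1},\qquad f_2=\tfrac\mu2(\|x\|^2-\|y\|^2)-4\mu R\sum_jy_jx_j.$$
Both gradient mappings are $5\mu R$-Lipschitz, and $5\mu R\le\beta$ when $c_1$ is small. The solution satisfies
$$y_j=\frac1{2R}\sum_{k\ge j}x_k,\qquad x_j=\alpha-\frac1{2R}\sum_{k\le j}y_k.$$
Hence $|x_j-\alpha|\le\|x\|_\infty/4$, which gives $x_j\in[2\alpha/3,4\alpha/3]$ and $|y_j|\le2\alpha/3$. Thus $\|z^*\|\le\frac32\alpha\sqrt R$ and $\|G_1(z^*)\|=\|G_2(z^*)\|\le8\mu\alpha R^{3/2}$. Choose
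$$\alpha=\min\{\zeta/(8\mu R^{3/2}),\ \Delta/(2\sqrt R)\}.$$

Order the coordinates as $y_1,x_1,y_2,x_2,\dots$. Each client couples only disjoint adjacent pairs, so a round reveals at most one new coordinate, whatever $\tau$ is. After $R$ rounds, the output has $x_j=0$ for $j>R/2$. Its squared error is at least
$$2R\alpha^2/9=\Omega\big(\min\{\Delta^2,\zeta^2/(\mu^2R^2)\}\big).$$

Comparing each of these bounds with $\epsilon\le c_1\Delta^2$ proves the theorem. ∎

## D Technical Lemmas

### D.1 The Ideal Step

**Lemma 2.** *The map $T=T_{\theta,\eta}$ is well defined, and:*

*(i) $T$ and $I-T$ are nonexpansive in $\|\cdot\|_{\theta,\eta}$.*

*(ii) If $T(a,v)=(z,\lambda)$, then for all $r,r'\ge1$,*
$$T_{r\theta,r'\eta}\Big(z+\frac{a-z}r,\ \lambda+\frac{v-\lambda}{r'}\Big)=(z,\lambda).$$

*Proof.* $Y_\eta(z,v)$ is the Yosida approximation of $A_i$ evaluated at $z+\eta v$. It is therefore monotone and $1/\eta$-Lipschitz in that argument. It is square-integrable because $Y_\eta(z^*,\lambda^*)=\lambda^*$, where $\lambda_i^*=g_i^*-\mu(z^*-c)$. So $z\mapsto\mathsf MY_\eta(z,v)+\theta(z-a)$ is Lipschitz and strongly monotone, and has a unique zero.

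Let $(z,\lambda)=Tp$ and $(z',\lambda')=Tp'$. Monotonicity of $A_i$ gives
$$\big\langle\lambda-\lambda',\ z-z'-\eta(\lambda-\lambda')+\eta(v-v')\big\rangle\ge0.$$
Substitute $\mathsf M(\lambda-\lambda')=\theta[(a-a')-(z-z')]$ and divide by $\eta$. The result is $\|Tp-Tp'\|_{\theta,\eta}^2\le\langle Tp-Tp',p-p'\rangle_{\theta,\eta}$, which implies (i). Claim (ii) follows by substitution in (2). ∎

### D.2 The Local Solver

**Lemma 3.** *Fix a client and vectors $z,v$, and suppose $\beta\eta\le\tau$. Let $y=Y_\eta(z,v)$ and $\nu=\sigma^2/\tau+\|y-v\|^2/N$. With expectations over the oracle noise, the output of Local$(\eta,z,v)$ satisfies*
$$\mathbb E\|v^+-y\|^2\le2\nu,\qquad\mathbb E\|\lambda-v^+\|^2\le8\nu.$$
*Moreover, for every fixed $u'$ and $\lambda'\in A_i(u')$,*
$$\mathbb E\big\langle\lambda-\lambda',\ z-\eta(v^+-v)-u'\big\rangle\ge-5\eta\nu.\tag{8}$$

*Proof.* By strong monotonicity, differences of $A_i$ are no longer than the corresponding differences of $G_i$. So $A_i$ also satisfies the second inequality of Definition 1.

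Write $h_k=h(\tilde u_k)$. For every $u$, along every sample path,
$$\|u_{k+1}-u\|^2=\|u_k-u\|^2-2\gamma\langle h_k,\tilde u_k-u\rangle+e_k,\tag{9}$$
where $e_k=\|u_{k+1}-\tilde u_k\|^2-\|\tilde u_k-u_k\|^2$. We have $u_{k+1}-\tilde u_k=\gamma(h(u_k)-h_k)$ and $\gamma(\beta+1/\eta)\le1/4$. Splitting this difference into the Lipschitz part, the additive $\sigma$ and the two noise terms gives
$$\mathbb Ee_k\le12\gamma^2\sigma^2-\tfrac34\mathbb E\|\tilde u_k-u_k\|^2.$$

The local operator is $1/\eta$-strongly monotone, with zero $u^\circ=z-\eta(y-v)$. For $r_k=\mathbb E\|u_k-u^\circ\|^2$, (9) gives
$$r_{k+1}\le r_k-\frac{2\gamma}\eta\mathbb E\|\tilde u_k-u^\circ\|^2+\mathbb Ee_k\le\Big(1-\frac\gamma\eta\Big)r_k+12\gamma^2\sigma^2.$$
Since $\gamma n=\eta\Lambda$, we get $r_k\le2\eta^2\nu$ for $k\ge n$. Summing the first inequality over the tail gives $\mathbb E\|\bar u-u^\circ\|^2\le2\eta^2\nu$. The first two claims now follow from
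$$v^+-y=\frac{u^\circ-\bar u}\eta,\qquad\lambda-v^+=\frac{u_n-u_{2n}}{\eta\Lambda}.$$

Let $g_k$ be the sample $\hat A_i(\tilde u_k)$, and let avg denote a tail average. Unbiasedness and monotonicity give
$$0\le\mathbb E\,\mathrm{avg}\langle g_k-\lambda',\tilde u_k-u'\rangle=\mathbb E\langle\lambda-\lambda',\bar u-u'\rangle+\mathbb E\,\mathrm{avg}\langle g_k,\tilde u_k-\bar u\rangle.$$
Replacing $g_k$ by $h_k$ in the last average adds $\mathrm{avg}\|\tilde u_k-\bar u\|^2/\eta\ge0$. By (9) with $u=\bar u$, the last term is therefore at most
$$\frac{\mathbb E\|u_n-\bar u\|^2}{2\gamma n}+6\gamma\sigma^2\le5\eta\nu.$$
Since $\bar u=z-\eta(v^+-v)$, this proves (8). ∎

### D.3 The Randomized Control Variate

**Lemma 4.** *Consider Mix$(\theta,\eta,p)$ with $p=(a,v)$. Suppose $\theta\eta\le1$, $\beta\eta\le\tau$, and $N$ exceeds an absolute constant. Let $(z^\circ,\lambda^\circ)=T_{\theta,\eta}p$ and $V=V_{\theta,\eta}(p)$. Let $\bar z$ be the tail average of $z_j$, and let the field $\bar\lambda$ be the report of the run of Local that defines $v^+$. Then:*

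*(i) $\mathbb E\|\bar z-z^\circ\|^2\le C\eta V/\theta$, $\ \mathbb E\|\bar g-\mathsf M\lambda^\circ\|^2\le C\theta\eta V$, and $\mathbb E\|\bar\lambda-v^+\|^2\le CV$.*

*(ii) For every available pair $(z',v')$, with $\lambda'=Y_\eta(z',v')$,*
$$\mathbb E\Big[\langle\bar g-\mathsf M\lambda',\bar z-z'\rangle+\eta\big\langle\bar\lambda-\lambda',\ (v-v')-(v^+-\lambda')\big\rangle\Big]\ge-C\eta V.$$

*Proof.* Let $(\lambda_j,v_j^+)$ be the fields output by Local$(\eta,z_j,v)$, so that $(\bar\lambda,v^+)=(\lambda_J,v_J^+)$. Put $y_j=Y_\eta(z_j,v)$, $q_j=\|y_j-\lambda^\circ\|^2$, and
$$\nu_j=\sigma^2/\tau+\|y_j-v\|^2/N\le2V+2q_j/N.$$
Apply Lemma 3 conditionally on the client and the earlier tapes, with $u'=z'-\eta(\lambda'-v')$, and then average. Both $\lambda_j$ and $v_j^+$ are within $C\sqrt{\nu_j}$ of $y_j$, and
$$\langle\mathsf M\lambda_j-\mathsf M\lambda',z_j-z'\rangle+\eta\big\langle\lambda_j-\lambda',\ (v-v')-(v_j^+-\lambda')\big\rangle\ge-5\eta\nu_j.\tag{10}$$

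*Convergence.* Let $h_j=\hat g_j+\theta(z_j-a)$, and let $\mathbb E_j$ condition on the history before poll $j$. The estimate $\hat g_j$ has conditional mean $\mathsf M\lambda_j$ and variance at most $\|\lambda_j\|^2/N$. In particular,
$$\mathbb E_jh_j=\mathsf M(\lambda_j-\lambda^\circ)+\theta(z_j-z^\circ).$$
Use (10) with $(z',v')=(z^\circ,v)$, and note that $\langle\lambda_j-\lambda^\circ,v_j^+-\lambda^\circ\rangle\ge q_j/2-C\nu_j$. Also $\|\lambda^\circ\|^2/N\le2V$. For $N$ large enough, we obtain
$$\mathbb E_j\langle h_j,z_j-z^\circ\rangle\ge\theta\|z_j-z^\circ\|^2+\frac{\eta q_j}4-C\eta V,$$
$$\mathbb E_j\|h_j\|^2\le2\theta^2\|z_j-z^\circ\|^2+C(q_j+V).$$
With $\gamma=c_0\eta$ and $c_0$ small enough, these give
$$\mathbb E_j\|z_{j+1}-z^\circ\|^2\le(1-\gamma\theta)\|z_j-z^\circ\|^2-\frac{\gamma\eta q_j}4+C\gamma\eta V.\tag{11}$$

We have $\|z_0-z^\circ\|^2\le N\eta V/\theta$ and $\gamma\theta n\ge\Lambda$. So (11) implies $\mathbb E\|z_j-z^\circ\|^2\le C\eta V/\theta$ for all $j\ge n$, which proves the first bound in (i). Summing (11) over the tail gives $\mathrm{avg}\,\mathbb Eq_j\le CV$. Hence
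$$\mathrm{avg}\,\mathbb E\nu_j\le CV,\qquad\mathrm{avg}\,\mathbb E\|h_j\|^2\le CV.$$
The second bound in (i) follows from
$$\bar g-\mathsf M\lambda^\circ=\frac{z_n-z_{2n}}{\gamma n}-\theta(\bar z-z^\circ).$$
The third follows from $\|\bar\lambda-v^+\|^2\le8\,\mathrm{avg}\,\nu_j$.

*The certificate.* Average (10) over the tail and take expectations. Because $J$ is uniform and independent of the client and the earlier tapes,the second term becomes exactly the second term in (ii). Because $z_j$ is determined before $\hat g_j$ is sampled, the first term becomes
$$\mathbb E\,\mathrm{avg}\langle\hat g_j-\mathsf M\lambda',z_j-z'\rangle=\mathbb E\langle\bar g-\mathsf M\lambda',\bar z-z'\rangle+\mathbb E\,\mathrm{avg}\langle\hat g_j,z_j-\bar z\rangle.$$
Finally, expanding $\|z_{j+1}-\bar z\|^2$ and telescoping shows that, along every sample path,
$$\mathrm{avg}\langle\hat g_j,z_j-\bar z\rangle\le\mathrm{avg}\langle h_j,z_j-\bar z\rangle\le\frac{\|z_n-\bar z\|^2}{2\gamma n}+\frac\gamma2\,\mathrm{avg}\|h_j\|^2.$$
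The right side has expectation at most $C\eta V$, which proves (ii). ∎
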